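\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newenvironment{pf}{\noindent{\bf Proof}\quad}{\hfill$\square$\par\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\res}{Res}
\def\R{\mathbb R}\def\C{\mathbb C}\def\pro{{\cal P}({\cal H})}
\title{Large deviation estimation theory\\ for multi-parameter pure state models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An unknown state is estimated from $n$ samples, in a compact real-analytic family of finite dimensional pure states with at least two parameters. We prove that the minimax probability of missing it by more than $\epsilon$ in the Fubini-Study distance is $\exp(-(c(\beta)+o(1))n\epsilon^2)$ when $\epsilon\to0$ and $n\epsilon^2\to\infty$. Here $\beta$ is the cosine of the smallest K\"ahler angle of the family. The function $c$ is universal, is given by the conformal map of a slit polygon, and falls from $c(0)=2.5147\ldots$ to $c(1)=1$. Repeating a fixed measurement on blocks of a fixed size gives at most $1+\sqrt{1-\beta^2}$ in place of $c(\beta)$, and can be optimal if and only if $\beta=1$.
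\end{abstract}

\section{Introduction}
Quantum estimation asks which measurement should be applied to $n$ samples of an unknown state, and how much is lost if they are measured separately. For the family of all pure states on a finite dimensional space, Hayashi \cite{H98} found the optimal measurement $\Pi_n$. Its probability of missing the state by more than $\epsilon$ decays like $\cos^{2n}\epsilon$, so for a small radius the exponent is $n\epsilon^2$. He compared $\Pi_n$ with semiclassical measurements, which act on blocks of a fixed size, and found that the mean square errors agree in the first order. He left open, for this family and for others, whether the large deviation exponents agree as the radius tends to zero.

The mean square error in other pure state families is well understood. Following Fujiwara and Nagaoka \cite{FN}, Matsumoto \cite{Ma} determined the attainable Cram\'er-Rao type bound. It is governed by the K\"ahler angles of the family, and quantum correlations between samples do not improve it.

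Less is known about large deviations. For one-parameter families, Hayashi \cite{H02} obtained the SLD Fisher information as the bound for strongly consistent estimators chosen independently of the radius. Keyl \cite{Ke} computed the rate function of a covariant estimator on the full state space, and its optimality among covariant tomography protocols was proved in \cite{GMPW}. Meyer et al.\ \cite{Me} studied the minimax error probability at a prescribed radius, which is the criterion used here. They bounded its exponent by a Chernoff divergence and determined it for commuting states. None of these results gives the optimal exponent of a general pure state family.

This paper determines that exponent, in the limit of a small radius, for every compact real-analytic pure state family with at least two parameters. It depends on the family through one number $\beta\in[0,1]$, defined in \S\ref{model}. In \S\ref{gauss} the problem is reduced to a Gaussian model, and then to an approximation problem for the geometric distribution. In \S\ref{opt} we solve the latter and obtain the main result (Theorem \ref{main}). In \S\ref{semi} we answer Hayashi's question for these families: the semiclassical and optimal exponents can agree if and only if some tangent space contains a complex line. Thus they agree for the family of all pure states, but differ for every family with $\beta<1$.

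The proofs, most of which are in the Appendices, borrow several known ideas. Lemma \ref{compare} is an exponentially accurate relative of local asymptotic normality for pure states \cite{BGN}. The factorization of radial functions goes back to Rudin \cite{Ru}, and the use of finite propagation speed to \cite{CGT}. Zero densities saturated by a lattice are familiar from discrete orthogonal polynomials \cite{Ra}, and slit domains from extremal problems for entire functions \cite{EY}.

\section{Analytic pure state $n$-i.i.d. model}\label{model}
Let $k=\dim{\cal H}<\infty$, let $\pro$ be the set of pure states, and define $d_{fs}\in[0,\pi/2]$ by $\cos d_{fs}(\rho,\hat\rho)=\sqrt{\tr\rho\hat\rho}$.

\begin{defi}
An analytic model with $p$ parameters is a nonempty compact subset $\Theta$ of a $p$-dimensional real-analytic submanifold of $\pro$, equal to the closure of its interior in that submanifold. Its tangent space at $\rho=|\psi\rangle\langle\psi|$ is regarded as a real subspace $T_\rho$ of $\psi^\perp$. We put
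\[
\beta(\rho):=\max\{|\im\langle u,v\rangle| : u,v\in T_\rho,\ \|u\|=\|v\|=1\},\qquad \beta:=\max_{\rho\in\Theta}\beta(\rho).
\]
\end{defi}
Thus $\beta(\rho)$ is the cosine of the smallest K\"ahler angle at $\rho$, and $\beta(\rho)=1$ exactly when $T_\rho$ contains a complex line. The states with real amplitudes have $\beta=0$. The states $\psi^{\otimes a}\otimes\bar\psi^{\otimes b}$ have $\beta=|a-b|/(a+b)$.

The quantity to be studied is
\[
e_n(\epsilon):=\inf_{\Pi}\sup_{\rho\in\Theta}\tr\rho^{\otimes n}\,\Pi\{\hat\rho : d_{fs}(\rho,\hat\rho)>\epsilon\},
\]
where $\Pi$ runs over all POVMs on ${\cal H}^{\otimes n}$ with outcomes in $\pro$. In particular $\Pi$ may depend on $\epsilon$. Limits in $n$ are taken along an arbitrary sequence $\epsilon=\epsilon_n$ with
\begin{equation}\label{regime}
\epsilon\to0,\qquad n\epsilon^2\to\infty .
\end{equation}
By a diagonal argument, a limit valid for all such sequences is also obtained by taking first $\liminf_n$ or $\limsup_n$ and then $\epsilon\to0$. Lemma 1 of \cite{H98} gives, for every pure $\rho$ and $0<\epsilon<\pi/2$,
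\begin{equation}\label{tail}
\tr\rho^{\otimes n}\,\Pi_n\{\hat\rho: d_{fs}(\rho,\hat\rho)>\epsilon\}\le C_k(1+n\epsilon^2)^{k-2}\cos^{2n}\epsilon .
\end{equation}

We use the following chart at $\rho$. Represent nearby states by $\psi+v$ with $v\perp\psi$, take a basis $u_i$ of $T_\rho$ orthonormal for $\re\langle\cdot,\cdot\rangle$, and put $\theta_i=\re\langle u_i,v\rangle$. On the submanifold $v=v(\theta)$ is analytic, and
\begin{equation}\label{chart}
\kappa(\theta,\theta'):=\log(1+\langle v(\theta),v(\theta')\rangle)=\theta^T(I+iK)\theta'+\cdots,
\end{equation}
where $K$ is real antisymmetric with operator norm $\|K\|=\beta(\rho)$. For any $\eta>0$, both the map $\theta\mapsto\rho_\theta$ and the coordinate map from $\pro$ to $\R^p$ are $(1+\eta)$-Lipschitz near the base point.

\section{Gaussian model and quantum Hunt-Stein theorem}\label{gauss}
Consider families of unit vectors of the form
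\[
\langle\psi_\theta,\psi_{\theta'}\rangle=\exp\left(\kappa(\theta,\theta')-\tfrac12\kappa(\theta,\theta)-\tfrac12\kappa(\theta',\theta')\right),
\]
where $\kappa$ is a Hermitian kernel, analytic near $0$, with $\kappa(\theta,0)=0$. If its leading term is $\theta^TQ\theta'$, we call $Q$ the \emph{tensor} of the family. The \emph{Gaussian model} with tensor $Q\ge0$ is the family of coherent states with $\kappa=\theta^TQ\theta'$ on all of $\R^p$. Tensors add under tensor products.

\begin{lem}\label{compare}
Let $\rho_{1,\theta},\rho_{2,\theta}$ be two such families, with $Q_2-Q_1$ positive definite. There are a neighbourhood $W$ of $0$, a number $a>0$ and channels $\Lambda_n$ such that
\[
\sup_{\theta\in W}\|\Lambda_n(\rho_{2,\theta}^{\otimes n})-\rho_{1,\theta}^{\otimes n}\|_1=O(e^{-an}).
\]
\end{lem}
The proof is in Appendix \ref{A}. Under (\ref{regime}), errors of this size are negligible.

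Now fix $0<\beta<1$ and put
\[
\lambda:=\log\frac{1+\beta}{1-\beta}.
\]
On the Fock space of $d$ modes, let $D(z)$, $z\in\C^d$, be the displacement operators, $\hat N=\sum a_i^*a_i$ the number operator, and $\sigma=(1-e^{-\lambda})^de^{-\lambda\hat N}$. The Hilbert-Schmidt operators $\psi_z=D(z)\sigma^{1/2}$ form a Gaussian model:
\begin{equation}\label{thermal}
\langle\psi_z,\psi_{z'}\rangle=\exp\left(-\frac{|z-z'|^2}{2\beta}+i\im\langle z,z'\rangle\right).
\end{equation}
Let $e^{(d)}(R)$ be the minimax probability of $|\hat z-z|>R$ in this model.

The Weyl transform $\widetilde T(z)=\pi^{-d/2}\tr D(z)^*T$ is unitary onto $L^2(\C^d)$. It turns left multiplication by $D(z)$ into translation by $z$, up to a phase factor. Hence any sequence of operators with $\sum U_iU_i^*=I$ defines a covariant measurement: apply the isometry $T\mapsto(TU_i)_i$ and measure the variable $z$ of the Weyl transforms. By the imprimitivity theorem and Schur's lemma, every covariant measurement has this form (cf.\ \cite{Ho}).

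The quantum Hunt-Stein theorem \cite{Ho,Bo} says that covariant measurements suffice for the minimax problem. Averaging over translations may lose mass at infinity. This is harmless here, because the ball is compact and the missing part of the identity commutes with the group, so it can be added back.

Call $T$ \emph{$R$-limited} if $\widetilde T$ vanishes for $|z|>R$.

\begin{lem}\label{hell}
(a) If the $T_i$ are $R$-limited and $F=\sum T_iT_i^*$ is injective and of trace class, then $e^{(d)}(R)\le\|\sigma^{1/2}-F^{1/2}\|_2^2$.

(b) For $d=1$ there are $R$-limited $T_i$ such that $F=\sum T_iT_i^*$ satisfies
\[
\sum_{N\ge0}\left(\langle N|\sigma|N\rangle^{1/2}-\langle N|F|N\rangle^{1/2}\right)^2\le2e^{(1)}(R).
\]
\end{lem}
\begin{pf}
The error probability of the measurement $(U_i)$ is the minimum of $\sum\|\sigma^{1/2}U_i-T_i\|_2^2$ over $R$-limited $T_i$. For (a), use the polar decomposition $T_i=F^{1/2}U_i$. For (b), take a nearly optimal $(U_i)$ and apply the triangle inequality to the $N$-th rows of $(\sigma^{1/2}U_i)_i$ and $(T_i)_i$.
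\end{pf}

\section{Optimal measurement in analytic pure state model}\label{opt}
Put $h=\pi/\lambda$ and consider the L-shaped domain
\[
\{\re u>0,\ 0<\im u<h\}\ \cup\ \{0<\re u<1,\ 0<\im u<2h\}.
\]
Let $0<s\le1$ and $0<t\le1$, with $t=1$ if $s>1/2$. Remove the horizontal slit $[s+ih,\,1+ih]$ and, if $t<1$, the vertical slit $[\frac12+ith,\,\frac12+ih]$. Call the result $\Omega_{s,t}$.

Let $\xi$ be the conformal map of $\Omega_{s,t}$ onto the upper half plane with $\xi(\infty)=0$ and $\xi(u)\sim-u^{-2}$ as $u\to0$. By reflection $\xi$ is even near $0$, so it has a primitive
\[
L(u)=u^{-1}+O(u).
\]
Since $\xi$ is real on the boundary, $\re L$ is constant along every vertical edge. Put
\[
E:=\re L(1+2ih),\qquad B:=L(1)-E,\qquad A:=\re L(\tfrac12+ith)-\tfrac12E .
\]
Here $A$ is defined for $s\le1/2$, and the point $\frac12+ith$ is approached from below.

\begin{defi}
The pair $(s,t)$ is balanced if $B=0$ and, in the case $s\le1/2$, also $A\ge0$ and $(1-t)A=0$.
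\end{defi}
\begin{lem}\label{exist}
A balanced pair exists for every $0<\beta<1$.
\end{lem}
The proof is in Appendix \ref{B}. Using a balanced pair, we define
\begin{equation}\label{c}
c(\beta):=\frac{4\beta}{\lambda}\,L(1).
\end{equation}
The next theorem shows in particular that the choice of the pair does not matter.

\begin{thm}\label{G}
Let $0<\beta<1$. In the Gaussian model with tensor $I+iK$, let $e_K(r)$ be the minimax probability of $|\hat\theta-\theta|>r$. If $\|K\|\le\beta$, then
\[
\liminf_{r\to\infty}-r^{-2}\log e_K(r)\ge c(\beta).
\]
If $\|K\|=\beta$, the limit exists and equals $c(\beta)$.
\end{thm}
The proof is in Appendix \ref{C}. The polygon has the following origin. Lemma \ref{hell} asks us to approximate $e^{-\lambda N}$ at the integers by an entire function of limited growth. The error may be large between the integers if it has a zero at each of them. If it exceeds $e^{-\lambda N}$ itself, positivity requires double zeros. The heights $h$ and $2h$ correspond to these two densities of zeros.

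\begin{thm}\label{prop}
The function $c$ is nonincreasing and extends continuously to $[0,1]$, with
\[
c(1)=1,\qquad c(0)=\frac{8\pi^2}{(1+\mu)^2}=2.5147\ldots,\quad\text{where }\mu:=\min_{\pi<x<2\pi}\frac{x}{|\sin x|}.
\]
Moreover $c(\beta)>1+\sqrt{1-\beta^2}$ for all $0\le\beta<1$.
\end{thm}
The proof is in Appendix \ref{D}. We can now state the main result.

\begin{thm}\label{main}
For every analytic model with $p\ge2$ parameters and every sequence satisfying (\ref{regime}),
\[
\lim_{n\to\infty}\frac{-\log e_n(\epsilon)}{n\epsilon^2}=c(\beta).
\]
\end{thm}
The proof is in Appendix \ref{E}. The dimension $k$, the number of parameters and the other K\"ahler angles do not enter. For example, parallel and antiparallel pairs of spins \cite{GP} carry the same Fubini-Study metric, and their exponents are $c(1)=1$ and $c(0)=2.5147\ldots$.

\section{Semiclassical measurement}\label{semi}
Fix $m$ and a POVM $\Pi$ on ${\cal H}^{\otimes m}$, both independent of $n$ and $\epsilon$. An \emph{$m$-semiclassical measurement} applies $\Pi$ to $\lfloor n/m\rfloor$ blocks and computes an estimate from the data. In \cite{H98} the block measurement is $\Pi_m$, whereas here it is arbitrary. Let $e_n^\Pi(\epsilon)$ be the minimax error probability over all estimators based on these data.

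\begin{thm}\label{sc}
For every analytic model with $p\ge2$ and every such $\Pi$, under (\ref{regime}),
\[
\limsup_{n\to\infty}\frac{-\log e_n^{\Pi}(\epsilon)}{n\epsilon^2}\le1+\sqrt{1-\beta^2},\qquad
\liminf_{n\to\infty}\frac{-\log e_n^{\Pi_1}(\epsilon)}{n\epsilon^2}\ge1 .
\]
Consequently some semiclassical measurement attains the optimal exponent if and only if $\beta=1$.
\end{thm}
The two inequalities are proved in Appendix \ref{F}. They combine classical arguments with Fisher information formulas from \cite{Ma} and \cite{H98}. The last assertion then follows from Theorems \ref{prop} and \ref{main}.

The two exponents are closely related. If $\Omega_{s,t}$ is replaced in (\ref{c}) by the half strip $\{\re u>0,\ 0<\im u<2h\}$ which contains it, the result is exactly $1+\sqrt{1-\beta^2}$.

\section{Conclusion}
For analytic pure state models with at least two parameters, the optimal exponent at a small radius is $c(\beta)$. When $\beta=1$, the measurement $\Pi_n$, which ignores the model, is already optimal, and so is its one-sample version with a suitable estimator. When $\beta<1$, no fixed block measurement is optimal, although the Cram\'er-Rao type bound shows no such gap.

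We have not treated a fixed positive radius or models that are merely smooth. Nor have we determined how much of the gap can be closed by adaptive one-sample measurements that depend on $\epsilon$.

\appendix
\bigskip\noindent{\LARGE\bf Appendices}

\section{Proof of Lemma \ref{compare}}\label{A}
The kernel $\kappa=\kappa_2-\kappa_1$ has an expansion $\sum_{\alpha,\alpha'\ne0}\kappa_{\alpha\alpha'}\theta^\alpha\theta'^{\alpha'}$ with $|\kappa_{\alpha\alpha'}|\le C^{|\alpha|+|\alpha'|}$. Let $2q$ be the smallest eigenvalue of $Q_2-Q_1$. For a finitely supported complex measure $\nu$ near $0$ with moments $\nu_\alpha$, the Cauchy-Schwarz inequality gives
\[
\iint\kappa\,d\bar\nu\,d\nu\ge q\sum_{|\alpha|=1}|\nu_\alpha|^2-\sum_{|\alpha|\ge2}b^{|\alpha|}|\nu_\alpha|^2
\]
with a constant $b$. Also $\iint(\theta\cdot\theta')^jd\bar\nu\,d\nu\ge\sum_{|\alpha|=j}|\nu_\alpha|^2$, with equality for $j=1$. Hence $\kappa-f(\theta\cdot\theta')$ is a positive semidefinite kernel near $0$, where $f(x)=qx-\sum_{j\ge2}(bx)^j$.

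Write $e^{nf(x)}=\sum f_lx^l$. Then $f_0=1$ and
\[
lf_l=n\Big(qf_{l-1}-\sum_{j=2}^ljb^jf_{l-j}\Big).
\]
Choose $\tau>0$ with $\sum_{j\ge2}jb^j(2\tau/q)^{j-1}\le q/2$. By induction, $f_l\ge\frac{q}{2\tau}f_{l-1}>0$ for $1\le l\le\tau n$. Cauchy's estimate gives $|f_l|\le e^{Cn}(2b)^l$, so the terms with $l>\tau n$ sum to $O(e^{-3n})$ when $|x|$ is below a small constant.

Multiply by $e^{n(\kappa-f(\theta\cdot\theta'))}$ and by $e^{-n(\kappa(\theta,\theta)+\kappa(\theta',\theta'))/2}$. Both kernels are positive semidefinite and bounded by $e^n$ on a small ball $W$. By Schur's product theorem there are vectors $\zeta_\theta$ such that, uniformly on $W$,
\[
\langle\psi_{2,\theta},\psi_{2,\theta'}\rangle^n=\langle\psi_{1,\theta},\psi_{1,\theta'}\rangle^n\langle\zeta_\theta,\zeta_{\theta'}\rangle+O(e^{-n}).
\]

Take a net in $W$ with at most $e^{n/4}$ points and mesh $O(e^{-n/4p})$. On it, the Gram matrices $G,G'$ of $\psi_{2,\theta}^{\otimes n}$ and $\psi_{1,\theta}^{\otimes n}\otimes\zeta_\theta$ satisfy
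\[
\|G^{1/2}-G'^{1/2}\|_2^2\le\|G-G'\|_1=O(e^{-n/2})
\]
by the Powers-St\o rmer inequality. After enlarging the auxiliary space, polar decomposition gives an isometry taking the first vectors to the second up to $O(e^{-n/4})$. Let $\Lambda_n$ be this isometry followed by the partial trace. Both $n$-sample families are $O(\sqrt n)$-Lipschitz in $\theta$, so the estimate extends from the net to $W$. \hfill$\square$

\section{Proof of Lemma \ref{exist}}\label{B}
\subsection*{The potential}
For any $(s,t)$, let $\varphi=\xi^{-1}$ and define
\[
V(\zeta):=\re\big(L(\varphi(\zeta))-\zeta\varphi(\zeta)\big)-E\quad(\im\zeta\ge0),\qquad V(\bar\zeta):=V(\zeta).
\]
The function in brackets has derivative $-\varphi$, and $\varphi$ has only a logarithmic singularity at $0$. So $V$ is continuous, and $V'=-\re\varphi$ on $\R$. For $x>0$ put $\chi(x)=h^{-1}\im\varphi(x)\in[0,2]$. The Herglotz representation of $\varphi$ and the expansion of $L$ give
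\begin{gather}
\varphi(\zeta)=\frac1\lambda\int_0^\infty\frac{\chi(x)\,dx}{x-\zeta},\qquad
V(\zeta)=V(0)+\frac1\lambda\int_0^\infty\log\Big|1-\frac\zeta x\Big|\chi(x)\,dx,\label{rep}\\
V(\zeta)=2|\im\sqrt\zeta|-E+o(1)\qquad(\zeta\to\infty).\label{inf}
\end{gather}

Let $x_0=\xi(1)<0$. Let $x_1<x_2<x_3$ be the images of the corners $1+ih$, $1+2ih$, $2ih$ of the upper rectangle. Then $V=-x$ on $[x_1,x_2]$ and $V=-E$ on $[x_3,\infty)$. In between, $-1<V'<0$, so $x_2<E<x_3$. For $s\le1/2$ let $[y_1,y_2]$ be the image of the vertical slit; if $t=1$ it is the single point $\xi(\frac12+ih-i0)$. We have $B=V(x_0)+x_0$, and $A=V(y)+(y+E)/2$ for $y\in[y_1,y_2]$. Therefore
\begin{align}
B&=\int_{x_0}^{x_1}(\re\varphi-1)\,dx,\label{b1}\\
A&=\int_{y_2}^{x_1}(\re\varphi-\tfrac12)\,dx+\frac12\int_{x_1}^{x_3}\re\varphi\,dx,\label{b2}\\
B-A&=\int_{x_0}^{y_1}(\re\varphi-1)\,dx-\tfrac12(E-y_1).\label{b3}
\end{align}

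\subsection*{Signs for extreme slits}
By (\ref{b1}), $B(1,1)>0$. By (\ref{b2}), $A(\frac12,t)>0$ for all $t$.

The function $\im\xi$ is positive and harmonic, vanishes on the boundary away from $0$, and differs from $\im(-u^{-2})$ by a bounded function. By the maximum principle it increases with the domain. So it is at most $\im(-u^{-2})$, and at least the corresponding function of the rectangle $(0,\frac12)\times(0,h)$. Along the boundary, $dx=|\nabla\im\xi|\,|du|$.

Let $s\to0$. On the boundary of the upper rectangle, $\im\xi$ vanishes except on the gap $[ih,s+ih]$, where it is $O(s)$. The positive contributions to (\ref{b2}) come from parts of this boundary at a fixed distance from the gap, so by reflection they are $O(s)$. The lower side of $[\frac18+ih,\frac14+ih]$ contributes less than a negative constant, by comparison with the rectangle. Hence $A(s_0,t)<0$ for some $s_0\in(0,\frac18)$ and all $t$.

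Let $t\to0$ with $s\le\frac12$. On the boundary of $\{\re u>\frac12,\ 0<\im u<h\}$, $\im\xi$ vanishes except on the gap $[\frac12,\frac12+ith]$, where it is $O(t)$. So $|\nabla\im\xi|=O(te^{-\pi\re u/h})$ in this half strip for $\re u\ge1$, and the integral in (\ref{b3}) is at most $O(t)$. On the other hand $E-y_1\ge y_2-y_1$ is bounded below, again by comparison with the rectangle. Hence $B(s,t_0)<A(s,t_0)$ for some $t_0\in(0,1)$ and all $s\le\frac12$.

\subsection*{Existence}
By Carath\'eodory's kernel theorem and reflection, $\xi$ depends continuously on $(s,t)$, in the interior and near $0$. By univalence it is bounded away from $u=0$, locally uniformly in $(s,t)$. So the integrals $A$ and $B$ are continuous in $(s,t)$.

If $B(\frac12,1)\le0$, then $B(s,1)=0$ for some $s\in[\frac12,1)$, and this pair is balanced. Otherwise consider the map
\[
(s,t)\mapsto\big(s-\min(A,B),\ t+A-B\big),
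\]
followed by the nearest point projection onto $[s_0,\frac12]\times[t_0,1]$. By Brouwer's theorem it has a fixed point. There $s=s_0$ is impossible because $A<0$. The case $s=\frac12$ would force $B\le0<A$ and then $t=1$, which was excluded. Thus $\min(A,B)=0$. The case $t=t_0$ is impossible because $A>B$ there. So $A\ge B$, with equality if $t<1$, and the fixed point is balanced. \hfill$\square$

\section{Proof of Theorem \ref{G}}\label{C}
Suppose $\|K\|\le\beta$, and choose $v_i\in\C^p$ with Gram matrix $I+iK/\beta$. The map $\theta\mapsto\sqrt\beta\sum\theta_iv_i$ embeds the model in (\ref{thermal}), so $e_K(r)\le e^{(p)}(\sqrt\beta r)$. If $\|K\|=\beta$, a suitable plane in $\R^p$ is the model (\ref{thermal}) with $d=1$, so $e_K(r)\ge e^{(1)}(\sqrt\beta r)$. In both cases estimates are transferred by orthogonal projection. It therefore suffices to prove, for a balanced pair, that
\begin{equation}\label{goal}
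\liminf_{R\to\infty}\frac{-\log e^{(d)}(R)}{R^2}\ge\frac{4E}{\lambda}\ge\limsup_{R\to\infty}\frac{-\log e^{(1)}(R)}{R^2}.
\end{equation}

\subsection*{Preliminaries}
For $x\ge0$ put $w_2(x)=-\min(x,E)$ and $w_1(x)=(w_2(x)-E)/2$, so that $-E\le w_1\le w_2\le0$. Let $S=(y_1,y_2)$ if $t<1$, and $S=\emptyset$ otherwise.

\begin{lem}\label{pot}
For a balanced pair the following hold.

(i) $V(x)+x\le0$ for $x\le0$, with equality only at $x_0$.

(ii) On $[0,x_1]$ we have $w_1\le V\le w_2$ and $\chi\le1$. There $\chi=1$ off $S$, and $V=w_1$ on $S$.

(iii) On $[x_1,\infty)$ we have $V\ge w_2$, with equality off $(x_2,x_3)$. Also $\chi\ge1$ on $[x_1,x_2]$ and $\chi=2$ on $[x_2,x_3]$.
\end{lem}
\begin{pf}
Follow $\varphi$ along the boundary and use $V'=-\re\varphi$. The function $V+x$ increases to the value $B=0$ at $x_0$. It then decreases until $\re\varphi$ returns to $1$, and increases to $0$ at $x_1$. This gives (i), and $V\le w_2$ in (ii).

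On $[0,x_1]$ the function $V-w_1$ has derivative $\frac12-\re\varphi$, and it is positive at $x_1$. If $s>\frac12$ it is decreasing. If $s\le\frac12$ it decreases to $A\ge0$, is constant on $[y_1,y_2]$, and afterwards rises and falls at most once. Since $A=0$ when $t<1$, (ii) follows. Statement (iii) was seen in Appendix \ref{B}.
\end{pf}

Fix $0<\gamma<2$, $\gamma\ne1$, and put
\[
M:=\frac{4R^2}{\gamma^2\lambda},\qquad\delta:=\frac\lambda M .
\]
We use the variable $x=\delta N$, so that $e^{-\lambda N}=e^{-Mx}$ and $4R\sqrt N=2\gamma M\sqrt x$. The points $\delta N$ with integers $N\ge0$ are called lattice points. Constants $C$ do not depend on $M$, which is large.

\begin{lem}\label{atom}
Let the points $z_j\ge\delta/2$, counted with multiplicity, have counting function $\gamma\delta^{-1}\int_0^x\chi+O(1)$. Then $\omega(\zeta)=e^{\gamma MV(0)}\prod(1-\zeta/z_j)$ satisfies
\[
\big|\log|\omega(\zeta)|-\gamma MV(\zeta)\big|\le C\log\big(M(2+|\zeta|)\big)
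\]
at distance at least $\delta/2$ from the zeros. The upper bound for $|\omega|$ holds everywhere.
\end{lem}
\begin{pf}
The error in the counting function is $O(\min(1,Mx))$. By (\ref{rep}) and integration by parts, the left side is at most
\[
C\int_0^\infty\min(1,Mx)\frac{|\zeta|\,dx}{x|x-\zeta|}.
\]
This proves the claim for $|\im\zeta|\ge\delta/2$. Otherwise compare $\zeta$ with $\zeta'=\re\zeta+i\delta$. We have $M|V(\zeta)-V(\zeta')|\le C$ because $\im\varphi$ is bounded, and $|\omega(\zeta)|\le|\omega(\zeta')|$. Each interval of length $\delta$ contains $O(1)$ zeros, so also $|\omega(\zeta')|\le C|\omega(\zeta)|$ at distance at least $\delta/2$ from them.
\end{pf}

For $y>0$ we shall use the Cauchy integral
\begin{equation}\label{cauchy}
\Gamma(\zeta):=\frac1{2\pi i}\int_{-y-i\infty}^{-y+i\infty}\frac{e^{-Mz}}{\omega(z)}\frac{dz}{\zeta-z}.
\end{equation}

\subsection*{Construction of the measurement}
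Let $\gamma>1$, $J_1=[0,x_3]\setminus S$ and $J_2=[x_2,x_3]$. Place a zero at each positive lattice point of $J_1$, and a second one at each lattice point of $J_2$. By Lemma \ref{pot} the remaining density $(\gamma\chi-1_{J_1}-1_{J_2})/\delta$ is nonnegative. Place a double zero wherever its integral reaches a positive even integer.

Take the function of Lemma \ref{atom}, multiply it by $\pm\zeta$, and delete a fixed, sufficiently large number of the first zeros beyond $x_3$. Call the result $\omega$. It vanishes at all lattice points of $J_1$. Its zeros in $J_2$ have even order, so we can choose the sign to make $\omega\ge0$ on $J_2$. Moreover
\[
|\omega(x)|\le M^Cg(x)e^{\gamma MV(x)}\quad(x\ge0),\qquad g(x):=\Big(\frac{\sqrt x-\sin\sqrt x}{x^{3/2}}\Big)^{d+1}.
\]
The function $g$ is entire. On $[0,\infty)$ it is at most $1$ and is comparable to $(1+x)^{-d-1}$.

Take $y=|x_0|$ in (\ref{cauchy}). On the line of integration, $V\ge V(x_0)=|x_0|$ by (\ref{rep}), and $V$ grows as in (\ref{inf}). Hence
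\[
\Gamma_*:=\sup_{x\ge0}|\Gamma(x)|\le M^Ce^{-(\gamma-1)|x_0|M}.
\]
Across the line $\Gamma$ jumps by $e^{-M\zeta}/\omega$. So $e^{-M\zeta}-\omega\Gamma$ on its right continues as $-\omega\Gamma$ on its left. Consequently
\[
F(x):=e^{-Mx}+\omega(x)\big(\Gamma_*-\Gamma(x)\big)+e^{-ME}g(x)
\]
extends to a real entire function, and $F(v^2)$ has exponential type at most $2\gamma M$ in $v$.

The middle term is nonnegative on $J_2$. Elsewhere on $[0,\infty)$ we have $\gamma V\le w_2$, so its modulus is at most $\frac12ge^{Mw_2}$. Thus $F\ge\frac12ge^{Mw_2}>0$ on $[0,\infty)$. At a lattice point, either $\omega=0$ or $V=w_1$, so $|F-e^{-Mx}|\le2ge^{Mw_1}$. Therefore, at every lattice point,
\begin{equation}\label{close}
\big(\sqrt{F(x)}-e^{-Mx/2}\big)^2\le\frac{(F(x)-e^{-Mx})^2}{F(x)}\le8g(x)e^{-ME}.
\end{equation}

A function of exponential type $2\gamma M$ that is nonnegative and integrable on $\R$ equals $|G|^2$ there, with $G$ of type $\gamma M$ (the Fej\'er-Riesz-Akhiezer theorem \cite[\S7.5]{Boas}). Apply this to $F(v^2)$ and write $G(v)=G_0(v^2)+vG_1(v^2)$. Averaging over $\pm v$ gives $F(x)=|G_0(x)|^2+x|G_1(x)|^2$ for $x\ge0$. Hence the Hilbert-Schmidt operators
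\[
T_0=G_0(\delta\hat N),\qquad T_i=\sqrt\delta\,G_1(\delta\hat N)\,a_i^*\quad(1\le i\le d)
\]
satisfy $\sum T_iT_i^*=F(\delta\hat N)$.

We check that they are $R$-limited. Under the Weyl transform, left multiplication by $\hat N$ becomes $\sum_i(-\partial_{z_i}+\bar z_i/2)(\partial_{\bar z_i}+z_i/2)$. This is a magnetic Schr\"odinger operator with principal part $-\Delta/4$. By finite propagation speed, $\cos(\tau\sqrt{\hat N})$ enlarges supports by at most $|\tau|/2$. By the Paley-Wiener theorem, $G_j(\delta\hat N)$ is an integral of these operators over $|\tau|\le\gamma M\sqrt\delta=2R$. Applying it to uniformly bounded operators that tend strongly to $I$, and whose Weyl transforms have supports shrinking to $0$, we see that $G_j(\delta\hat N)$ is $R$-limited. Right multiplication by $a_i^*$ acts as a differential operator and preserves supports.

Multiply the $T_i$ by $(1-e^{-\lambda})^{d/2}$. The eigenvalue $N$ of $\hat N$ has multiplicity at most $(N+1)^{d-1}$, so Lemma \ref{hell}(a) and (\ref{close}) give $e^{(d)}(R)\le CM^de^{-ME}$. Letting $\gamma\downarrow1$ proves the first inequality in (\ref{goal}).

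\subsection*{Optimality}
Let $\gamma<1$, and suppose that $e^{(1)}(R)\le e^{-ME}$ for arbitrarily large $M$. A contradiction will prove the second inequality in (\ref{goal}), on letting $\gamma\uparrow1$.

\emph{Step 1: an entire function.} Take $T_i$ from Lemma \ref{hell}(b). For $j\ge0$ the matrix elements of $D(z)$ are
\begin{align*}
\langle N|D(z)|N-j\rangle&=\sqrt{\pi_j(N)}\,\frac{z^j}{j!}\,e^{-|z|^2/2}\,{}_1F_1(j-N;j+1;|z|^2),\\
\langle N|D(z)|N+j\rangle&=\sqrt{\pi_{-j}(N)}\,\frac{(-\bar z)^j}{j!}\,e^{-|z|^2/2}\,{}_1F_1(-N;j+1;|z|^2),
\end{align*}
where $\pi_j(N)=N(N-1)\cdots(N-j+1)$ and $\pi_{-j}(N)=(N+1)\cdots(N+j)$. We have $|{}_1F_1(a;j+1;r^2)|\le e^{r^2+2r\sqrt{|a|+1}}$. So for every integer $j$,
\[
|\langle N|T_i|N-j\rangle|^2=\pi_j(N)\,G_{ij}(N)\overline{G_{ij}(\bar N)},
\]
where $G_{ij}$ is entire and $O(e^{2R\sqrt{|N|}})$.

Put $j_1=\lfloor x_1/\delta\rfloor$. The terms with $j>j_1$ vanish at the integers $0\le N\le j_1$, and we discard them. The terms with $j\le j_1$ are nonnegative for all real $N\ge j_1$. Let $F(x)$, $x=\delta N$, be a sufficiently large finite sum of the latter, divided by $1-e^{-\lambda}$. Then $F\ge0$ on $[\delta j_1,\infty)$, and Lemma \ref{hell}(b) gives, at the lattice points,
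\begin{equation}\label{data}
|F(x)-e^{-Mx}|\le Ce^{Mw_1(x)}\quad(x\le x_1),\qquad F(x)\le Ce^{Mw_2(x)}\quad(x>x_1).
\end{equation}
The function $F(v^2)$ has type at most $2\gamma M$. It is bounded at the points $\pm\sqrt{\delta N}$, whose gaps tend to zero, so it is bounded on $\R$ by the Duffin-Schaeffer theorem \cite[\S10.5]{Boas}. By the Phragm\'en-Lindel\"of principle, $|F(\zeta)|\le C_Me^{2\gamma M|\im\sqrt\zeta|}$.

\emph{Step 2: interpolation.} Take $\omega$ as in Lemma \ref{atom}, with simple zeros at lattice points of $(0,x_1]$ and double zeros at lattice points of $(x_1,\infty)$. This is possible because $\gamma\chi<1$ on the first interval and $\gamma\chi<2$ on the second. Add a fixed large number of double zeros at unused lattice points of $(x_1,x_3)$.

Let $z_j$ now run over the distinct zeros. Let $m_j$ and $m_j'$ be the minimum and maximum of $|\omega|$ on the circle $O_j=\{|\zeta-z_j|=\delta/2\}$, and put $b_j=e^{\gamma MV(z_j)}$. On $O_j$, $MV$ differs from $MV(z_j)$ by $O(\log M)$. If enough zeros were added, Lemma \ref{atom} therefore gives
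\begin{equation}\label{small}
\frac{b_j+\sqrt{b_jm_j'}}{m_j}\le\frac{M^C}{(1+z_j)^2}.
\end{equation}
It also gives $|F/\omega|\le C_M|\zeta|^{-2}$ on the circles $|\zeta|=(N+\frac12)\delta$.

Put $Z=F-e^{-M\zeta}$ and $X=\sup_j\max_{O_j}|Z/\omega|$, which is finite. By (\ref{data}) and Lemma \ref{pot}, $|Z(z_j)|\le Cb_j$ for all $j$. At a double zero, $F(z_j)$ and $e^{-Mz_j}$ are both at most $Cb_j$, and $F\ge0$ on the real diameter of $O_j$. Taylor's formula and Cauchy's estimate then give
\[
\delta|F'(z_j)|\le C\Big(F(z_j)\max_{O_j}|F|\Big)^{1/2}\le C\Big(b_j+\sqrt{b_jm_j'X}\Big).
\]
The same bound holds for $\delta|Z'(z_j)|$.

The principal part $P_j$ of $Z/\omega$ at $z_j$ is unchanged if $Z$ is replaced by its Taylor polynomial, of degree $0$ at a simple zero and $1$ at a double zero. Integrating over $O_j$ and using (\ref{small}), we obtain, outside the open discs bounded by the $O_j$,
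\begin{equation}\label{sum}
\sum_j|P_j(\zeta)|+\sum_j|\res_{z_j}(Z/\omega)|\le M^C(1+\sqrt X).
\end{equation}
Apply the residue theorem to $F/\omega$ in large discs, and to $e^{-M\zeta}/\omega$ in the half plane $\re\zeta>-y$. For $\re\zeta\ge0$ this yields
\begin{equation}\label{ident}
\frac Z\omega=\sum_jP_j-\Gamma,\qquad
\sum_j\res_{z_j}\frac Z\omega=\Lambda:=\frac1{2\pi i}\int_{-y-i\infty}^{-y+i\infty}\frac{e^{-Mz}}{\omega(z)}\,dz .
\end{equation}

\emph{Step 3: the saddle point.} Choose $y\ge0$ to minimize $e^{My}/\omega(-y)$, and let $Y$ be the minimum. The convex functions $y-M^{-1}\log\omega(-y)$ converge locally uniformly to $y-\gamma V(-y)$. This limit is strictly convex, has slope $-\infty$ at $0$, and tends to $\infty$. Its minimum is positive, by Lemma \ref{pot}(i) and $\gamma<1$. Hence $y$ tends to a positive limit and $Y$ grows exponentially in $M$.

With the zeros counted with multiplicity, minimality gives $\sum(z_j+y)^{-1}=M$, and
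\[
\frac{e^{-M(-y+iv)}}{\omega(-y+iv)}=Ye^{-iMv}\prod\Big(1-\frac{iv}{z_j+y}\Big)^{-1}.
\]
Keeping two factors of the product shows that $|\Gamma|\le CY$ on $\re\zeta\ge0$. The product is the characteristic function of a sum of independent exponential variables (cf.\ \cite{Sc}), with mean $M$ and variance at most $M/y$. So $\Lambda/Y$ is the value of a log-concave density at its mean. Such a value is at least $1/8$ divided by the standard deviation \cite[Lemma 5.5]{LV}. Thus $\Lambda\ge Y/(C\sqrt M)$.

Now (\ref{sum}) and (\ref{ident}) give
\[
X\le CY+M^C(1+\sqrt X),\qquad Y\le M^C(1+\sqrt X).
\]
The first inequality implies $X\le M^CY$, and the second then implies $Y\le M^C$. This contradicts the exponential growth of $Y$. \hfill$\square$

\section{Proof of Theorem \ref{prop}}\label{D}
\emph{Monotonicity and continuity.} Monotonicity follows by comparing the two statements of Theorem \ref{G}. Let $J$ be the $2\times2$ rotation by a right angle. If $|\beta'-\beta|\le\eta(1-\beta)$, then $(1+\eta)(I+i\beta J)\ge I+i\beta'J$. The second Gaussian model is then a tensor factor of the first, so $c(\beta')\le(1+\eta)c(\beta)$. Hence $\log c$ is Lipschitz on $(0,b]$ for each $b<1$, and $c(0):=c(0+)$ exists.

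\emph{Strict inequality.} For the half strip of height $2h$, the functions corresponding to $L$ and $\xi$ are
\[
L_0(u)=\frac\lambda4\coth\frac{\lambda u}4,\qquad\xi_0=L_0'.
\]
As in Appendix \ref{B}, $\im\xi<\im\xi_0$ in $\Omega_{s,t}$, so $\xi'<\xi_0'$ on $(0,\infty)$ by Hopf's lemma. Both maps vanish at $\infty$. Hence $\xi>\xi_0>-u^{-2}$ on $(0,\infty)$. Integration over $(0,1)$ gives
\[
c(\beta)>\frac{4\beta}\lambda L_0(1)=\beta\coth\frac\lambda4=1+\sqrt{1-\beta^2}\qquad(0<\beta<1).
\]
We also obtain $E>1$ and
\begin{equation}\label{phi}
\varphi(x)\le|x|^{-1/2}\qquad(x<0).
\end{equation}

\emph{The limit $\beta\to1$.} By (\ref{rep}) and (\ref{phi}) at $-x_3$, we have $(x_3-x_2)/(\lambda x_3)\le x_3^{-1/2}$. Thus $x_3\le\max(2E,4\lambda^2)$.

Define $V_0$ from $L_0$ as $V$ was defined from $L$, with the same constant $E$. Then $V-V_0$ is bounded, and it is nonpositive on $[x_3,\infty)$. Off this ray its Riesz measure is at least $-2\lambda^{-1}1_{[0,E]}\,dx$. The Green function of $\C\setminus[x_3,\infty)$, between $x_0<0$ and $x\in(0,x_3)$, is at most $\log(4x_3/x)$. Hence
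\[
V(x_0)-V_0(x_0)\le\frac{2E}\lambda\log\frac{4ex_3}E=E\cdot O\Big(\frac{\log\lambda}\lambda\Big).
\]
Now $V(x_0)+x_0=0$, while $V_0(x_0)+x_0\le L_0(1)-E$. So $E\le(1+o(1))L_0(1)$ as $\lambda\to\infty$, and $c(\beta)\to1$.

\emph{The limit $\beta\to0$.} Here $E\to a^2:=c(0)/2$. By (\ref{rep}) and (\ref{phi}), $\int_0^\infty\chi(x)(1+x)^{-1}dx\le\lambda\to0$. On $(0,\infty)$ we have $-E\le V\le0$, and $V=w_1$ wherever $\chi<1$. So $V+E\to\frac12\max(a^2-x,0)$ boundedly, and locally in measure. Poisson's formula for the bounded harmonic function $V(v^2)-2\im v$ in the upper half plane gives
\[
V(-y^2)-y^2\to2y-(a^2+y^2)\Big(1-\frac1\pi\arctan\frac ay\Big)-\frac{ay}\pi .
\]
By (\ref{phi}) the convergence is locally uniform on $[0,\infty)$, and $|x_0|\le1$. By Lemma \ref{pot}(i) the maximum of the limit is $0$. Substituting $y=a\tan\alpha$, this says that
\[
\frac{2\pi}a=1+\min_{0<\alpha<\pi/2}\frac{\pi+2\alpha}{\sin2\alpha}=1+\mu .
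\]
Thus $c(0)=8\pi^2/(1+\mu)^2$. Since $\mu=4.6033\ldots$, this exceeds $2$. \hfill$\square$

\section{Proof of Theorem \ref{main}}\label{E}
\emph{Lower bound on the exponent.} For $\beta=1$ use (\ref{tail}). Otherwise fix $\beta'\in(0,1)$ with $\beta'\ge\beta$, and a small $\eta>0$. At each point of $\Theta$ the tensor $Q=I+iK$ in (\ref{chart}) is positive definite. On a neighbourhood of that point, Lemma \ref{compare} converts the samples into copies of the Gaussian model with tensor $(1-\eta)Q$. We shrink the neighbourhood so that its closure lies where the Lipschitz bounds of \S\ref{model} hold. Finitely many such neighbourhoods cover $\Theta$.

Measure $\lceil\eta n\rceil$ samples with $\Pi_{\lceil\eta n\rceil}$. By (\ref{tail}) and the Lebesgue number lemma, the outcome selects a neighbourhood containing the true state, except with probability $O(e^{-an})$ for some $a>0$. Convert the remaining $n'$ samples, and apply Theorem \ref{G} with $r=\sqrt{(1-\eta)n'}\,\epsilon/(1+\eta)$. Since $n\epsilon^2=o(n)$,
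\[
\liminf_{n\to\infty}\frac{-\log e_n(\epsilon)}{n\epsilon^2}\ge\Big(\frac{1-\eta}{1+\eta}\Big)^2c(\beta').
\]
Let $\eta\to0$ and $\beta'\to\beta$.

\emph{Upper bound on the exponent.} Take an interior point $\rho$ of $\Theta$, with tensor $I+iK$. Since $p\ge2$, there is a real antisymmetric $K'\ne0$ with $\|K'-K\|<\eta$. Put $Q'=(1+\eta)I+iK'$. Then $Q'-(I+iK)$ is positive definite, and $\beta':=\|K'\|/(1+\eta)$ lies in $(0,1)$.

Split the Gaussian model with tensor $(1+\eta)nQ'$ into factors with tensors $\eta nQ'$ and $nQ'$. Estimate $\theta$ by heterodyning the first factor, and displace the second by minus this estimate. Uniformly in $\theta\in\R^p$, the new parameter lies in any prescribed neighbourhood of $0$, except with probability $O(e^{-an})$. Convert the second factor into $n$ samples of $\Theta$ by Lemma \ref{compare}, apply a nearly optimal measurement, and add the coordinates of its outcome to the first estimate.

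The result is within $(1+\eta)\epsilon$ of $\theta$, except with probability at most $2e_n(\epsilon)+O(e^{-an})$. Theorem \ref{G} therefore gives
\[
\limsup_{n\to\infty}\frac{-\log e_n(\epsilon)}{n\epsilon^2}\le(1+\eta)^4c(\beta').
\]
As $\eta\to0$ the right side tends to $c(\beta(\rho))$, by Theorem \ref{prop}. Finally, $\beta(\rho)$ is continuous and interior points are dense, so we may let $\beta(\rho)\to\beta$. \hfill$\square$

\section{Proof of Theorem \ref{sc}}\label{F}
\emph{First inequality.} Write $\Pi(dx)=\Pi_x\,\nu(dx)$ with $\nu=\tr\Pi$, and put $a_\theta(x)=\|\Pi_x^{1/2}\psi_\theta^{\otimes m}\|$. This is Lipschitz in $\theta$, uniformly in $x$, and its square is analytic. Work on a connected open piece of the interior of $\Theta$ where $\beta(\rho)$ is close to $\beta$, and discard the outcomes for which $a_\theta(x)$ vanishes identically there. By Fubini's theorem we can fix $\theta$ with $a_\theta>0$ almost everywhere. The Fisher information in a direction $v$ is ${\cal I}(v)=4\int(\partial_va_\theta)^2d\nu$.

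We recall the bound behind Matsumoto's formula \cite{Ma}. In a Naimark dilation, the real functions of the outcome, applied to $\psi_\theta^{\otimes m}$, form a real subspace on which the inner product is real. Let $P$ be the real orthogonal projection onto its closure, and ${\cal C}$ a conjugation fixing it. A unit direction $v$ has tangent vector $\sqrt m\,u$ with $\|u\|=1$, and
\[
{\cal I}(v)=4m\|Pu\|^2\le2m(1+\re\langle u,{\cal C}u\rangle).
\]
Choose orthonormal directions with $\im\langle u_1,u_2\rangle=\beta(\rho_\theta)$. Then
\[
|\langle u_1,{\cal C}u_1\rangle+\langle u_2,{\cal C}u_2\rangle|=|\langle u_1+iu_2,{\cal C}(u_1-iu_2)\rangle|\le2\sqrt{1-\beta(\rho_\theta)^2}.
\]
So one of the two directions satisfies ${\cal I}(v)\le2m\big(1+\sqrt{1-\beta(\rho_\theta)^2}\big)$.

Put $\theta'=\theta+2(1+\eta)\epsilon v$, $a=a_\theta$, $b=a_{\theta'}$ and $l=\lfloor n/m\rfloor$. For small $\epsilon$ the two states are more than $2\epsilon$ apart. By dominated convergence,
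\[
\Delta:=\int ab\,d\nu=1-\tfrac12(1+\eta)^2{\cal I}(v)\epsilon^2+o(\epsilon^2).
\]
Let $\Sigma$ be the sum of $l$ independent copies of $\log(b/a)$ under the probability measure $ab\,d\nu/\Delta$. The error bound for testing two hypotheses and Jensen's inequality give
\[
2e_n^\Pi(\epsilon)\ge\Delta^l\,{\mathbb E}\,e^{-|\Sigma|}\ge\Delta^le^{-{\mathbb E}|\Sigma|}.
\]
We use the elementary inequalities
\[
ab\log^2\frac ba\le(a-b)^2,\qquad\Big|ab\log\frac ba-\frac{b^2-a^2}2\Big|\le C\frac{|a-b|^3}{a+b}.
\]
Since $\int(b^2-a^2)d\nu=0$ and $a>0$ almost everywhere, each summand of $\Sigma$ has mean $o(\epsilon^2)$ and variance $O(\epsilon^2)$. Hence ${\mathbb E}|\Sigma|=o(n\epsilon^2)$, and the exponent is at most $(1+\eta)^2{\cal I}(v)/(2m)$. Let $\eta\to0$ and $\beta(\rho_\theta)\to\beta$.

\emph{Second inequality.} It suffices to treat $\Theta=\pro$. By Lemma 2 of \cite{H98}, the Fisher matrix of $\Pi_1$ at the centre of a chart is $2I$. Truncating the score and applying a linear map, we obtain a bounded vector statistic whose mean $f(\theta)$ satisfies $f'(0)=I$ and whose covariance at $0$ is less than $\frac12(1+\eta)I$. On a neighbourhood of $0$ this covariance bound persists, and $f$ has a $(1+\eta)$-Lipschitz inverse.

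Cover $\pro$ by finitely many smaller neighbourhoods of this kind. The mean outcome of $\Pi_1$ is $(I+\rho)/(k+1)$. By Hoeffding's inequality, the first $\lceil\eta n\rceil$ data select a neighbourhood containing $\rho$, except with probability $O(e^{-an})$. Apply $f^{-1}$ to the average of the statistic over the remaining data. Bernstein's inequality, used for a finite net of directions, bounds the error probability by $C_\eta\exp(-(1-O(\eta))n\epsilon^2)$. Let $\eta\to0$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{H98} M. Hayashi, Asymptotic estimation theory for a finite dimensional pure state model, J. Phys. A 31 (1998) 4633; quant-ph/9704041.
\bibitem{FN} A. Fujiwara and H. Nagaoka, An estimation theoretical characterization of coherent states, J. Math. Phys. 40 (1999) 4227.
\bibitem{Ma} K. Matsumoto, A new approach to the Cram\'er-Rao-type bound of the pure-state model, J. Phys. A 35 (2002) 3111.
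\bibitem{H02} M. Hayashi, Two quantum analogues of Fisher information from a large deviation viewpoint of quantum estimation, J. Phys. A 35 (2002) 7689; quant-ph/0202003.
\bibitem{Ke} M. Keyl, Quantum state estimation and large deviations, Rev. Math. Phys. 18 (2006) 19; quant-ph/0412053.
\bibitem{GMPW} A. Grootveld, A. Maloney, J. Pollack and P. Wu, The optimal rate function in covariant quantum state tomography, arXiv:2606.16948.
\bibitem{Me} J. J. Meyer, S. Khatri, D. Stilck Fran\c ca, J. Eisert and P. Faist, Quantum metrology in the finite-sample regime, arXiv:2307.06370.
\bibitem{BGN} C. Butucea, M. Gu\c t\u a and M. Nussbaum, Local asymptotic equivalence of pure quantum states ensembles and quantum Gaussian white noise, arXiv:1705.03445.
\bibitem{Ru} W. Rudin, An extension theorem for positive-definite functions, Duke Math. J. 37 (1970) 49.
\bibitem{CGT} J. Cheeger, M. Gromov and M. Taylor, Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds, J. Differential Geom. 17 (1982) 15.
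\bibitem{Ra} E. A. Rakhmanov, Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable, Sb. Math. 187 (1996) 1213.
\bibitem{EY} A. Eremenko and P. Yuditskii, Comb functions, Contemp. Math. 578 (2012) 99.
\bibitem{Ho} A. S. Holevo, {\it Probabilistic and Statistical Aspects of Quantum Theory}, North-Holland, 1982.
\bibitem{Bo} N. A. Bogomolov, Minimax measurements in a general statistical decision theory, Theory Probab. Appl. 26 (1982) 787.
\bibitem{GP} N. Gisin and S. Popescu, Spin flips and quantum information for antiparallel spins, Phys. Rev. Lett. 83 (1999) 432.
\bibitem{Boas} R. P. Boas, {\it Entire Functions}, Academic Press, 1954.
\bibitem{Sc} I. J. Schoenberg, On P\'olya frequency functions I, J. Analyse Math. 1 (1951) 331.
\bibitem{LV} L. Lov\'asz and S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms 30 (2007) 307.
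\end{thebibliography}
\end{document}
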